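# The Number of Lottery Comparisons Needed to Elicit a Reference-Based Almost Stochastic Dominance Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reference-based almost stochastic dominance (RSD) rule compares lotteries over all risk-averse utility functions in an $\mathcal L_2$ ball. Hu and Stepanyan obtain the center of the ball by utility assessment and its radius by lottery questions. We determine how far this elicitation can be improved when the order is $m\ge2$, the norm has uniform weight, and answers are exact. Suppose that the radius lies between a small $\epsilon_0$ and $1/(4\sqrt m)$. For small $\gamma$, predicting every worst-case expected utility difference within $\gamma$ takes $\Theta\big((\epsilon_0^2\gamma)^{-1/(2m)}\big)$ questions. The lower bound holds for arbitrary yes/no questions. It is attained by lottery comparisons with at most $3m+5$ outcomes, with both center and radius unknown. In contrast, deterministic pointwise assessment of the center needs $\Omega(\gamma^{-1/m})$ points, and eliciting an expected utility maximizer needs $\Omega(\gamma^{-1/m})$ questions. If the pointwise envelope in the definition of RSD is imposed, its constant must be large and the predictions must exclude outcomes just above the worst one. We show that such an exclusion is necessary.

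## 1. Introduction

Stochastic dominance of order $m$ ranks $X$ above $Y$ when $\mathbb E[u(X)]\ge\mathbb E[u(Y)]$ for every increasing $u$ whose first $m$ derivatives alternate in sign. Hu and Stepanyan (2015) relax this requirement by keeping only the functions within $\mathcal L_2$ distance $\epsilon$ of a reference utility $r$. The resulting RSD rule is an incomplete preference of the kind studied by Dubra et al. (2004). To use it, they take $r$ from a utility assessment, such as a finite list of standard gamble values, and then estimate $\epsilon$ by offering lottery tickets.

Consider an investor, Nora, who compares

- $X$: a ticket paying 1 with probability $p$ and 0 otherwise,
- $Y$: a sure payment $y$.

If Nora maximizes expected utility, she switches to $X$ at $p=r(y)$. A ripple of width $h$ and height $h^2$ in a concave $r$ can move this probability by $h^2$, so an analyst who wants that accuracy must find every such ripple. If she follows a second order RSD rule with fixed $\epsilon>0$, a balanced ripple of the same size moves her switching probability by only $O(h^4)$, as Section 2 shows. Her rule therefore contains less information than her reference. Exploiting this is not immediate. The rule depends on integrals of $r$, whereas a simple lottery has only a few outcomes, and each answer is produced by a different unknown worst-case utility.

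We prove that the saving can be realized, and we find its exact order. Under the assumptions of Section 2, and for small radii, about $\epsilon^{-1/m}\gamma^{-1/(2m)}$ questions are necessary (Theorem 1) and sufficient (Theorem 3) as the error $\gamma$ tends to zero. A deterministic procedure that works from values of $r$ needs $\Omega(\gamma^{-1/m})$ of them, even if they are exact (Theorem 2). Our algorithm fixes one comparison and then rewards a kink at a chosen wealth level until the answer changes. The critical reward is a reduced cost in Nora's worst-case problem, and it reveals an integral of $r$.

The closest earlier work elicits a single utility function; see Farquhar (1984), Armbruster and Delage (2015), and Zhang et al. (2025). Also assuming exact answers, Wei et al. (2026) prove error bounds for a polyhedral method, and Chen et al. (2026) obtain uniform error $O(\log n/n)$ after $n$ questions for concave Lipschitz utilities. We know of no earlier bound for eliciting an RSD rule. At $m=2$ our error is $O(n^{-4})$, while no method for a single concave utility can beat order $n^{-2}$.

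Several of our tools are classical. The counting argument follows Kolmogorov and Tikhomirov (1959) and Kulkarni et al. (1993). The proof of Theorem 2 uses the fooling functions of information-based complexity (Novak 1988). Optimality conditions in terms of repeated integrals come from shape-constrained least squares (Groeneboom et al. 2001), and the adaptive subdivision follows Birman and Solomyak (1967).

Section 2 sets up the elicitation problem. Section 3 proves the lower bounds, and Section 4 develops the matching algorithm. Section 5 examines four variants in which the saving disappears. Closing remarks are in Section 6.

## 2. RSD Rules and Their Elicitation

Fix $m\ge2$. Outcomes lie in $[0,1]$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\mathcal L_2$ with Lebesgue measure. Positive constants written $c_m$ or $C_m$ depend only on $m$. The conditions of Hu and Stepanyan (2015) are

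- (A1) $(-1)^{i-1}u^{(i)}\ge0$ for $i=1,\dots,m$,
- (A2) $u(0)=0$ and $u(1)=1$,
- (A3) $\|u-r\|\le\epsilon$,
- (A4) $u\le Mr/(1-\epsilon)$.

The constant $M>1$ is known and is meant to be very large. We write $M=\infty$ when (A4) is dropped.

Let $\mathcal K$ be the class given by (A1) and (A2). To make it closed, we read (A1) in the sense of distributions and allow an upward jump at 0. Taylor's formula at 1 shows that $\mathcal K$ consists of the mixtures of the *generators*

$$k_t(x)=1-(1-x/t)_+^{m-1}\ \ (0<t\le1),\qquad k_0=\mathbf 1_{(0,1]},\qquad e_j(x)=1-(1-x)^j\ \ (1\le j\le m-2);$$

compare Williamson (1956). Denote the mixing probability measure of $u$ by $\nu_u$, and write $\nu_u(S)$ for the mass of $\{k_t:t\in S\}$.

Each $u\in\mathcal K$ is concave and nondecreasing, with $x\le u(x)\le1$. Moreover

$$\min\{1,x/t\}\le k_t(x)\le(m-1)x/t,\tag{1}$$

and each $e_j$ obeys (1) with $t=1$. The class $\mathcal K$ is sequentially compact under pointwise convergence, so all minima below are attained.

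**Definition 2.1.** For a reference $r\in\mathcal K$ and a level $\epsilon$, put

$$q(u):=\tfrac12\big(\|u-r\|^2-\epsilon^2\big),\qquad \mathfrak V:=\{u\in\mathcal K:q(u)\le0\},\qquad \mathfrak U:=\{u\in\mathfrak V:\text{(A4) holds}\}.$$

For a finite signed measure $\sigma$, let $\sigma(u):=\int u\,d\sigma$ and $\pi(\sigma):=\min_{u\in\mathfrak U}\sigma(u)$. The *margin* of a pair of lotteries is

$$\pi(X,Y):=\min_{u\in\mathfrak U}\mathbb E[u(X)-u(Y)].$$

The rule $(r,\epsilon)$ declares $X\succeq Y$ when $\pi(X,Y)\ge0$.

The first proposition shows that (A4) matters only for outcomes just above 0.

**Proposition 1.** *There is $A=A(m)$ with the following property. If $0<\theta\le1$ and $\sigma$ is carried by $\{0\}\cup[\theta,1]$, then $\sigma$ has a minimizer $w$ on $\mathfrak V$ with $w\le(A/\theta)r$.*

*Proof:* Among the minimizers choose $w$ closest to $r$. Let $t_*$ be the least $t$ with $k_t$ in the support of $\nu_w$, or 1 if there is none. If $2t_*\ge\theta$, then (1) gives $w(x)\le2(m-1)x/\theta\le2(m-1)r(x)/\theta$.

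Otherwise let $2t_*<s\le\theta$, and put

$$\rho:=\nu_w([0,s/2])>0,\qquad g:=\int_{[0,s/2]}(k_t-k_s)\,d\nu_w.$$

Then $\sigma(g)=0$, and $w-\alpha g\in\mathcal K$ for $0\le\alpha\le1$. The choice of $w$ therefore gives $\langle w,g\rangle\le\langle r,g\rangle$. We have $\rho(k_{s/2}-k_s)\le g\le\rho\mathbf 1_{[0,s]}$. On $[0,s]$ we also have $w(x)\ge xw(s)/s$ and $r(x)\le r(s)$. Hence

$$w(s)\le A_1r(s),\qquad A_1^{-1}:=\int_0^1y\,\big(k_{1/2}(y)-k_1(y)\big)\,dy.$$

If $t_*>0$, this inequality extends by continuity to $s_0=2t_*$. For $x\le s_0$, (1) shows that every generator in the support satisfies $k(x)\le2(m-1)(x/s_0)k(s_0)$. Concavity of $r$ then gives $w(x)\le2(m-1)A_1r(x)$. Finally, $w\le1\le r/\theta$ on $[\theta,1]$. Take $A=2(m-1)A_1$. $\square$

Call a lottery *admissible* if it takes no value in $(0,A/M)$. When $M=\infty$, every lottery is admissible. By Proposition 1, margins of admissible lotteries may be computed over $\mathfrak V$ whenever $M\ge A$.

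**Definition 2.2.** An *elicitation procedure* asks adaptively chosen questions "is $X\succeq Y$?", receives exact answers, and outputs a function $\hat\pi$. The questions may use any outcomes in $[0,1]$. The procedure is *$\gamma$-accurate* for a rule if $|\hat\pi(X,Y)-\pi(X,Y)|\le\gamma$ for all admissible $X$ and $Y$.

For admissible outcomes $X(z)$ and benchmark $Y$, such an output places the feasible region of the constraint $X(z)\succeq Y$ between $\{z:\hat\pi\ge\gamma\}$ and $\{z:\hat\pi\ge-\gamma\}$. This is the type of guarantee given in Theorem 2 of Hu and Stepanyan (2015).

One question decides whether $\pi(\sigma)\ge y$, for any finitely supported $\sigma$ and any real $y$. Indeed, add to $\sigma-y\delta_1$ the multiple of $\delta_0$ that makes its total mass zero. Its normalized positive and negative parts are the laws of the required $X$ and $Y$, by (A2).

**Proposition 2.** *Let $M\ge A$. Suppose that two rules $(r,\epsilon)$ and $(\hat r,\hat\epsilon)$ have levels at least $\epsilon_0>0$ and satisfy $|q-\hat q|\le\zeta$ on $\mathcal K$. Then their margins on admissible lotteries differ by at most $4\zeta/\epsilon_0^2$.*

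*Proof:* Put $\tau=2\zeta/\epsilon_0^2$. We may assume $\tau<1$. For $u\in\mathfrak V$, convexity gives $\hat q((1-\tau)u+\tau\hat r)\le\zeta-\tau\epsilon_0^2/2=0$. So $u$ is within uniform distance $\tau$ of $\hat{\mathfrak V}$. The same holds with the rules exchanged. $\square$

This explains Nora's example. Let $m=2$ and $\hat r=r+g$. Suppose that $g$ consists of disjoint pieces in $[1/2,1]$, each of width $h$, of height $O(h^2)$, and orthogonal to affine functions. Only the piece containing $t$ contributes to $\langle k_t,g\rangle$, and it contributes $O(h^4)$. Hence $q-\hat q=\langle u-r,g\rangle-\frac12\|g\|^2=O(h^4)$.

## 3. Lower Bounds on the Number of Questions

Theorem 1 applies to all procedures. Theorem 2 applies to those that learn the reference through its values.

**Theorem 1.** *There is $\epsilon_m>0$ such that the following holds for $0<\epsilon\le\epsilon_m$, $M\ge C_m\epsilon^{-2}$ and $\gamma\le\gamma_0(m,\epsilon)$. A procedure that is $\gamma$-accurate for every $r\in\mathcal K$ asks at least*

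$$c_m(\epsilon^2\gamma)^{-1/(2m)}$$

*questions in the worst case. This remains true if it knows $\epsilon$, may ask arbitrary yes/no questions, and is randomized with success probability $1/2$.*

**Theorem 2.** *Let $\epsilon$ and $M$ be as in Theorem 1. Suppose that a deterministic procedure is given only $\epsilon$ and the exact values of $r$ at $n\ge1$ adaptively chosen points. If it is $\gamma$-accurate for every $r\in\mathcal K$, then $n\ge c_m\gamma^{-1/m}$.*

Both proofs use the same construction. Fix a smooth function $\chi$ that is positive on $(0,1)$ and zero elsewhere, with $|\chi^{(i)}|\le1/32$ for $0\le i\le m$. Let $\epsilon_m:=\min\{\|\chi\|/2,\,1/(4\sqrt m)\}$ and $s:=\epsilon^2/\|\chi\|^2\le1/4$. Define

$$r_0(x):=\frac{\sqrt x}2+\frac{1-e^{-x/s}}{2(1-e^{-1/s})},\qquad\psi(x):=\chi(x/s-1).$$

Then $\|\psi\|=\epsilon$ and $0\le\psi\le r_0$. For $1\le i\le m$,

$$(-1)^{i-1}r_0^{(i)}\ge1/8\ \text{ on }(0,1],\qquad(-1)^{i-1}r_0^{(i)}\ge s^{-i}/16\ \text{ on }[s,2s].\tag{2}$$

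The assumption on $M$ is that $M\ge\max\{2,A/s\}$.

**Lemma 3.1.** *Let $r$, $r'$ and $r+\psi$ belong to $\mathcal K$, with $r\ge r_0$. Suppose that $f:=r+\psi-r'$ vanishes on $[0,s]$ and $\|f\|\ge\epsilon$. Then the rules $(r,\epsilon)$ and $(r',\epsilon)$ have margins differing by at least $(\|f\|^2-\epsilon^2)/(2\|f\|_1)$ on some admissible pair.*

*Proof:* Let $\sigma$ have density $-f/\|f\|_1$. Completing its positive and negative parts by atoms at 0 gives two admissible lotteries. The function $r+\psi$ satisfies (A1)–(A4) for the first rule, so the first margin is at most $\sigma(r')-\|f\|^2/\|f\|_1$. By the Cauchy–Schwarz inequality, the second is at least $\sigma(r')-\epsilon\|f\|/\|f\|_1$. Finally, $\|f\|^2-\epsilon\|f\|\ge(\|f\|^2-\epsilon^2)/2$. $\square$

*Proof of Theorem 1:* Let $n\ge8$ and $h=1/(4n)$. The Varshamov–Gilbert bound (Tsybakov 2009, Lemma 2.9) gives at least $2^{n/8}$ words $\omega\in\{0,1\}^n$ with pairwise Hamming distances at least $n/8$. For these words put

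$$g_\omega(x):=h^m\sum_{l=0}^{n-1}\omega_l\,\chi\Big(\frac{x-1/2}h-l\Big),\qquad r_\omega:=r_0+g_\omega.\tag{3}$$

By (2), both $r_\omega$ and $r_\omega+\psi$ belong to $\mathcal K$. For distinct words let $f=\psi+g_\omega-g_{\omega'}$. Since $\psi$ and $g_\omega-g_{\omega'}$ do not overlap,

$$\|f\|^2-\epsilon^2=\|g_\omega-g_{\omega'}\|^2\ge c_mh^{2m},\qquad\|f\|_1\le s+h^m.$$

If $h^m\le s$, Lemma 3.1 separates any two of these rules by $c_mh^{2m}/\epsilon^2$. Take the largest $n$ for which this quantity exceeds $2\gamma$. For small $\gamma$ we then have $n\ge8$, $h^m\le s$ and $n\ge c_m(\epsilon^2\gamma)^{-1/(2m)}$.

An output is $\gamma$-accurate for at most one word. For each value of its random seed, a procedure with $N$ questions has at most $2^N$ outputs. Its success probability on a uniformly random word is thus at most $2^{N-n/8}$. Hence $N\ge n/8-1$. $\square$

*Proof of Theorem 2:* Run the procedure on $r_0$. Divide $[5s/4,7s/4]$ into $2n$ equal intervals, and choose $n$ of them with no assessed point in their interiors. Let $x_1,\dots,x_n$ be their left endpoints, and put

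$$g(x):=(4n)^{-m}\sum_{l=1}^n\chi\big(4n(x-x_l)/s\big).$$

Since $|g^{(i)}|\le s^{-i}/32$ for $i\le m$, (2) shows that $r_0+g$ and $r_0+g+\psi$ belong to $\mathcal K$. The procedure gives the same output for $r_0+g$ as for $r_0$. For $f=\psi+g$ we have $\|f\|_1\le s$ and $\|f\|^2-\epsilon^2\ge2\langle\psi,g\rangle\ge c_msn^{-m}$. Lemma 3.1 gives $2\gamma\ge c_mn^{-m}$. $\square$

## 4. An Elicitation Algorithm Attaining the Lower Bound

Let $\bar\epsilon:=1/(4\sqrt m)$. For $m=2,3$ this exceeds 0.14, the upper end of the range of levels explored in the case study of Hu and Stepanyan (2015).

**Theorem 3.** *Let $0<\epsilon_0\le\bar\epsilon$. There are $M_0$ and $\gamma_0>0$, depending only on $m$ and $\epsilon_0$, such that the following holds for $M_0\le M\le\infty$ and $\gamma\le\gamma_0$. The deterministic Algorithm 1 below is $\gamma$-accurate for every $r\in\mathcal K$ and every $\epsilon\in[\epsilon_0,\bar\epsilon]$. It asks at most*

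$$C_m(\epsilon_0^2\gamma)^{-1/(2m)}$$

*questions, and the two lotteries in each question have at most $3m+5$ outcomes in total.*

The proof needs five lemmas. Throughout this section, constants in $O(\cdot)$ and the meaning of "small" depend only on $m$ and $\epsilon_0$.

A number is *readable* if, for every small $\eta$, it can be found within $\eta$ by $O(\log(1/\eta))$ questions. An *$\eta$-test* of a function $F$ takes any $t$ and $y$, uses at most one question, and certifies either $F(t)\ge y-\eta$ or $F(t)\le y+\eta$. A test at the midpoint reduces a bracket of length $D$ to length at most $D/2+\eta$. Thus $\lceil\log_2(1+D/\eta)\rceil$ tests find $F(t)$ within $2\eta$.

### 4.1 Finite Differences

For $I=[a,b]$ and $\ell\ge2$, let $\Delta_I^\ell f$ be the $\ell$th difference of $f$ at the nodes $a+i(b-a)/\ell$, $i=0,\dots,\ell$. Let $P_If$ be the polynomial of degree less than $\ell$ that interpolates $f$ at the first $\ell$ nodes.

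If $f^{(\ell)}$ is a finite measure, then $\Delta_I^\ell f$ is the integral of a kernel $V_I$ against it. Here $V_I$ is the density of $x_1+\dots+x_\ell$ under Lebesgue measure on $[a/\ell,b/\ell]^\ell$. It is positive exactly on $(a,b)$, is at most $|I|^{\ell-1}$, and increases with $I$.

Whitney's theorem (Whitney 1957) states that a continuous $f$ is within $C_\ell\sup_{I'\subseteq I}|\Delta^\ell_{I'}f|$ of a polynomial of degree less than $\ell$, uniformly on $I$. When $f^{(\ell)}$ has one sign, the supremum is attained at $I'=I$. Therefore

$$\sup_I|f-P_If|\le C_\ell\,|\Delta_I^\ell f|.\tag{4}$$

With $\ell=m$, inequality (4) holds for every generator, by a limit in the case of $k_0$. Their differences share one sign, so (4) holds on all of $\mathcal K$.

**Lemma 4.1.** *Let $f$ be continuous on $[1,2]$ with $|f|\le B$, and let $f^{(\ell)}$ be a measure of one sign and of mass at most $B$. For $0<\zeta\le1$, at most $C\zeta^{-1/\ell}$ $\zeta$-tests determine $f$ uniformly within $C\zeta$. Here $C$ depends only on $\ell$ and $B$.*

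*Proof:* Start with $I=[1,2]$. Find $f$ within $2\zeta$ at the nodes of $I$, and hence $D_I:=|\Delta_I^\ell f|$ within $2^{\ell+1}\zeta$. If the estimate of $D_I$ is at most $2^{\ell+2}\zeta$, then (4) determines $f$ on $I$ within $C\zeta$. Otherwise $D_I\ge2^{\ell+1}\zeta$, and we repeat on both halves of $I$. By (4), the values at the new nodes are already known within $CD_I$, so they cost at most $C\log(1+D_I/\zeta)$ tests.

The first interval costs $C\log(2/\zeta)$ tests. At depth $i$ there are at most $2^i$ intervals, and their $D_I$ sum to at most $B2^{-i(\ell-1)}$. By concavity of the logarithm, the remaining cost is at most

$$C\sum_{i\ge0}2^i\log\big(1+B2^{-i\ell}/\zeta\big)=C\zeta^{-1/\ell}\sum_{i\ge0}z_i\log(1+Bz_i^{-\ell}),\qquad z_i:=2^i\zeta^{1/\ell}.$$

Since $\ell\ge2$, the last sum is bounded independently of $\zeta$. $\square$

For $I=[a,b]\subseteq[0,1]$, let $\beta_I$ be the positive multiple of $(-1)^{m-1}\Delta_I^m$ for which $\max_t\beta_I(k_t)=1$, and let $t_I$ attain this maximum. It is a signed measure on $m+1$ points. Put $I^\circ=(a,b)$ if $a>0$ and $I^\circ=[0,b)$ if $a=0$. Then $\beta_I$ vanishes on every generator other than $k_t$ with $t\in I^\circ$, and so

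$$0\le\beta_I(u)\le\nu_u(I^\circ)\qquad(u\in\mathcal K).\tag{5}$$

### 4.2 Base Comparisons

Let $\kappa:=1/(40\sqrt m)$. Divide $[0,1]$ into $n$ equal closed *cells*, with $n=O(1)$ so large that

- $\|k_t-k_s\|\le\epsilon_0/2$ whenever $|t-s|\le1/n$,
- each of $[0,\kappa^2]$ and $[3/4,1]$ contains at least $8/\epsilon_0+2$ cells.

Put $\theta:=1/(mn)$ and $M_0:=3A/\theta$.

**Lemma 4.2.** *One question identifies $Z\in\{[0,\kappa^2],[3/4,1]\}$ such that $\nu_u(Z)\le1-\kappa$ for all $u\in\mathfrak V$.*

*Proof:* Ask whether $u(\kappa^2)\le1-\kappa$ for all $u\in\mathfrak U$. By Proposition 1, the answer is the same for $\mathfrak V$. If it is yes, take $Z=[0,\kappa^2]$, for which $\nu_u(Z)\le u(\kappa^2)$.

Otherwise some $v\in\mathfrak V$ has $\|1-v\|\le2\kappa$. Every $u\in\mathfrak V$ then has $\|1-u\|\le2\kappa+2\bar\epsilon=0.55/\sqrt m$. Take $Z=[3/4,1]$. Since $1-u\ge\nu_u(Z)(1-k_{3/4})$ and $\|1-k_{3/4}\|^2>3/(8m)$, we get $\nu_u(Z)\le0.9$. $\square$

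For distinct cells $I\subseteq Z$ and $J$, and a weight $\Lambda\ge1$, define

$$\sigma=\sigma_{IJ}:=\Lambda\beta_J-\beta_I.$$

This functional rewards mixing mass in $I$ and penalizes it in $J$. Let $w$ be the minimizer from Proposition 1. Then $w\in\mathfrak U$ and $\pi(\sigma)=\sigma(w)$. No constant below depends on $\Lambda$.

**Lemma 4.3.** *We have $q(w)=0$, $\sigma(w)\in[-1,0]$, and*

$$\beta_J(w)\le1/\Lambda,\qquad\beta_I(w)\ge\epsilon_0/2,\qquad\beta_I(w-r)\ge\kappa\epsilon_0/2.\tag{6}$$

*There is $\lambda\in[1/2,3/\epsilon_0^2]$ such that, with $\phi:=\lambda(w-r)$, the affine function*

$$G(u):=\sigma(u-w)+\langle\phi,u-w\rangle$$

*is nonnegative on $\mathcal K$ and satisfies*

$$\sigma(u)-\sigma(w)+\lambda q(u)=G(u)+\tfrac\lambda2\|u-w\|^2.\tag{7}$$

*There is also $w_o\in\mathcal K$ with $\nu_{w_o}\le\nu_w/\kappa$, $G(w_o)=0$, and $\rho:=\langle w-r,w-w_o\rangle\in[\epsilon_0^3/6,1]$.*

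*Proof:* Obtain $v$ from $r$ by moving the mixing mass in $J^\circ$ to the right endpoint of $J$. Then $\|v-r\|\le\epsilon_0/2$, $\beta_J(v)=0$ and $\beta_I(v)=\beta_I(r)$. The function $(1-\epsilon/2)v+(\epsilon/2)k_{t_I}$ belongs to $\mathfrak V$. Comparing it with $w$ gives

$$1\ge\beta_I(w)\ge-\sigma(w)\ge\beta_I(r)+\tfrac\epsilon2\big(1-\beta_I(r)\big)\ge\tfrac\epsilon2.$$

Since $\beta_I(r)\le1-\kappa$ by (5) and Lemma 4.2, this proves (6) and the range of $\sigma(w)$.

As $q(v)\le-3\epsilon_0^2/8$, Slater's condition holds. So there is $\lambda\ge0$ with $\lambda q(w)=0$ such that $w$ minimizes $\sigma+\lambda q$ over the convex set $\mathcal K$. The first order condition is $G\ge0$. From $\sigma(v)+\lambda q(v)\ge-1$ and $\sigma(v)\le0$ we get $\lambda\le3/\epsilon_0^2$.

Since $G(w)=0$, the function $G$ vanishes on $\nu_w$-almost every generator. Define $w_o$ by conditioning $\nu_w$ on the generators other than $k_t$, $t\in I$. These have mass at least $\kappa$ by Lemma 4.2. Then $G(w_o)=0$ and $\sigma(w_o)\ge0$, so

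$$\lambda\rho=\sigma(w_o)-\sigma(w)\ge\epsilon/2.$$

Together with $\rho\le\epsilon$, this yields $\lambda\ge1/2$ and $\rho\ge\epsilon_0^3/6$. Hence $q(w)=0$, and $q(u)=\langle w-r,u-w\rangle+\frac12\|u-w\|^2$. This is (7). $\square$

### 4.3 Reading Integrals of the Reference

The number $G(k_t)$ is the reduced cost of placing mixing mass at $t$. The next lemma measures it, and through it the function

$$\Phi(t):=\int_0^t(t-x)^{m-1}\phi(x)\,dx.$$

**Lemma 4.4.** *For small $\eta$, an $\eta$-test of $\Phi$ on $[0,1]$ is available after $O(\log(1/\eta))$ preliminary questions. The numbers $\sigma(w)$, $w(x)$, $\phi(x)$ and $\Phi^{(j)}(x)$ are readable for $x\in\{0\}\cup[\theta,1]$ and $0\le j<m$.*

*Proof:* Bisection reads $\sigma(w)$. It also reads $\pi(\sigma+\tau\delta_x)\in[-1,1]$ for $0<\tau\le1$. At $x=0$ the other listed numbers vanish.

Let $x\ge\theta$, $u\in\mathfrak V$ and $d=|u(x)-w(x)|$. The function $u-w$ is $\theta^{-1}$-Lipschitz on $[\theta,1]$, so $\|u-w\|^2\ge\theta d^3/8$. By (7) and $w\in\mathfrak U$,

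$$0\ge\pi(\sigma+\tau\delta_x)-\sigma(w)-\tau w(x)\ge\min_{d\ge0}\big(\theta d^3/32-\tau d\big)=-O(\tau^{3/2}).$$

A difference quotient therefore reads $w(x)$.

We next test $G(k_t)$ for $t\in[\eta,1]$. As a preliminary, find $p\in[\sigma(w)-\eta^3/4,\sigma(w)]$. Given $t$, choose an interval $H\subseteq[\eta,1]$ containing $t$ on which $|G(k_s)-G(k_t)|\le\eta$. This needs no knowledge of the rule, because

$$|G(k_s)-G(k_t)|\le|\sigma(k_s-k_t)|+3\epsilon_0^{-2}\|k_s-k_t\|.$$

A threshold $y\le0$ needs no question, as $G\ge0$. For $y>0$, ask whether

$$\pi(\sigma-y\beta_H)\ge p.\tag{8}$$

Suppose that $y\le G(k_t)-\eta$. Then $y\beta_H\le G$ on every generator, and hence on $\mathcal K$. By (7), $\sigma(u)-y\beta_H(u)\ge\sigma(w)$ on $\mathfrak V$. The answer is yes.

Suppose instead that $y\ge G(k_t)+2\eta$. Let $k=k_{t_H}$, so that $G(k)\le y-\eta$. We add a little of $k$ to $w$ and use $w_o$ to return to the ball. Put

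$$\alpha:=\eta^2,\qquad\alpha':=\frac{\alpha\langle w-r,k-w\rangle+5\alpha^2/\rho^2}{\rho},\qquad u:=\alpha k+(1-\alpha-\alpha')w+\alpha'w_o.$$

For small $\eta$ we have $|\alpha'|\le2\alpha/\rho$, and so $\|u-w\|\le3\alpha/\rho$. Also $\langle w-r,u-w\rangle=-5\alpha^2/\rho^2$. Thus $q(u)\le0$.

For small $\eta$ the measure $(1-\alpha-\alpha')\nu_w+\alpha'\nu_{w_o}$ lies between 0 and $2\nu_w$. Hence $u\in\mathcal K$ and $\beta_H(u)\ge\alpha$. By (1),

$$u(x)\le2w(x)+(m-1)\eta x\le(3A/\theta)\,r(x),$$

so $u\in\mathfrak U$. Since $G(u)=\alpha G(k)$,

$$\sigma(u)-y\beta_H(u)\le\sigma(w)+\alpha G(k)+5\lambda\alpha^2/\rho^2-\alpha y\le\sigma(w)-\eta^3+O(\eta^4)<p.$$

The answer is no. Therefore (8) is a $2\eta$-test of $G(k_t)$.

We have $\Phi(t)=t^{m-1}\langle\phi,k_0-k_t\rangle$ and $|\langle\phi,k_0-k_\eta\rangle|\le\lambda\eta$. Hence

$$\Phi(t)=t^{m-1}\big[G(k_\eta)-G(k_t)-\sigma(k_\eta-k_t)\big]+O(\eta).$$

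The number $G(k_\eta)$ lies within $O(1)$ of the known number $\sigma(k_\eta)$, so $O(\log(1/\eta))$ preliminary tests find it within $O(\eta)$. For $t<\eta$ we have $\Phi(t)=O(\eta)$. After dividing $\eta$ by a constant, we obtain the required test of $\Phi$.

As $|\Phi|=O(1)$, its values are readable. On $[\theta,1]$, the derivatives of $\Phi$ up to $\Phi^{(m)}=(m-1)!\,\phi$ are $O(1)$-Lipschitz. One-sided differences with step $\eta$, computed from values accurate to $\eta^{m+1}$, give them within $O(\eta)$. $\square$

We now recover the unknown multiplier $\lambda$ and pass from $\Phi$ to

$$R(t):=\int_0^t(t-x)^{m-1}r(x)\,dx=t^{m-1}\langle1-k_t,r\rangle.$$

**Lemma 4.5.** *For small $\eta$, after $O(\log(1/\eta))$ preliminary questions, an $O(\eta)$-test of $R$ on $[0,1]$ is available and the moments $\int_0^1x^jr(x)\,dx$, $0\le j<m$, are known within $O(\eta)$.*

*Proof:* Take $\Lambda=1/\eta$. For distinct cells $I,J\subseteq Z$, write $\mathbf b(f)=(\beta_I(f),\beta_J(f))^T$. Let $w,\phi,\lambda$ belong to $\sigma_{IJ}$, and let $\tilde w,\tilde\phi,\tilde\lambda$ belong to $\sigma_{JI}$. Since $r=w-\phi/\lambda=\tilde w-\tilde\phi/\tilde\lambda$,

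$$\lambda^{-1}\mathbf b(\phi)-\tilde\lambda^{-1}\mathbf b(\tilde\phi)=\mathbf b(w)-\mathbf b(\tilde w).\tag{9}$$

This is a linear system in $\lambda^{-1}$ and $\tilde\lambda^{-1}$. Its data are bounded, and they are readable by Lemma 4.4.

At least one of these systems is well conditioned. By (5), the numbers $\beta_I(r)$ sum to at most 1 over all cells. So two cells in $Z$ have $\beta_I(r),\beta_J(r)\le\epsilon_0/8$. For this pair and $\eta\le\epsilon_0/8$, consider the matrix with columns $\mathbf b(w-r)$ and $\mathbf b(\tilde w-r)$. By (6), its diagonal entries are at least $3\epsilon_0/8$ and its other entries have modulus at most $\epsilon_0/8$. Hence $\det(\mathbf b(\phi),\mathbf b(\tilde\phi))\ge\epsilon_0^2/32$.

Read the data of all $O(1)$ systems within $\eta$, and solve the one with the largest estimated value of this determinant. For its two cells $I_1,I_2$, we obtain $\beta_{I_1}(r)$ and $\beta_{I_2}(r)$ within $O(\eta)$.

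Now let $J=[a,b]$ be any cell. Choose $I\in\{I_1,I_2\}\setminus\{J\}$ and use $\sigma_{IJ}$. Then

$$\lambda^{-1}=\frac{\beta_I(w)-\beta_I(r)}{\beta_I(\phi)}$$

is known within $O(\eta)$, because the denominator is at least $\kappa\epsilon_0/4$ by (6). By (4) and (6), $w=P_Jw+O(\eta)$ on $J$. Its values at the nodes therefore determine $w$ on all of $J$ within $O(\eta)$.

Integration by parts expresses $\int_Jx^j\phi\,dx$, for $j<m$, through derivatives of $\Phi$ of order less than $m$ at $a$ and $b$. Thus the first $m$ moments of $r=w-\phi/\lambda$ are known within $O(\eta)$ on every cell.

Finally, for $t\in J$,

$$R(t)=\int_0^a(t-x)^{m-1}\Big(r+\frac\phi\lambda\Big)dx+\int_a^t(t-x)^{m-1}w\,dx-\frac{\Phi(t)}\lambda.$$

The first integral is determined by the moments of $r$ on earlier cells, by $\lambda$, and by $\Phi^{(j)}(a)$ for $j<m$. So both integrals are known within $O(\eta)$, and a test of $\Phi(t)$ gives a test of $R(t)$. $\square$

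### 4.4 The Algorithm

**Algorithm 1** (Elicitation of an RSD rule).

- **Step 1.** Set $\zeta=c_m\epsilon_0^2\gamma$, with $c_m$ fixed in the proof below, and $\eta=\zeta^{m+1}$. Find $Z$ by Lemma 4.2.
- **Step 2.** Ask the preliminary questions of Lemma 4.5. For one base functional $\sigma$, find $\pi(\sigma)$ within $\eta$.
- **Step 3.** For each $s\in\{1/2,1/4,\dots\}$ with $s\ge\zeta$, apply Lemma 4.1 to $f_s(y):=s^{-m}R(sy)$, with $\ell=2m$ and tolerance $\zeta/s$.
- **Step 4.** Choose any $\hat r\in\mathcal K$ and $\hat\epsilon\in[\epsilon_0,\bar\epsilon]$ consistent with all answers. Output the margin function of this rule.

*Proof of Theorem 3:* On $[1,2]$ we have $|f_s|\le2^m$ and $f_s^{(m)}(y)=(m-1)!\,r(sy)$. By the mixture representation, $f_s^{(2m)}$ has one sign and mass at most $((m-1)!)^2$. A $(\zeta/s)$-test of $f_s$ is a test of $R$ with tolerance $\zeta s^{m-1}\ge\zeta^m$. Lemma 4.5 supplies it when $\gamma$ is small.

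Step 3 therefore asks at most $C_m\sum_s(s/\zeta)^{1/(2m)}\le C_m\zeta^{-1/(2m)}$ questions. Steps 1 and 2 ask $O(\log(1/\zeta))$, which is less than $\zeta^{-1/(2m)}$ for small $\gamma$. The largest questions are those in (8). They use three sets of $m+1$ nodes and the outcomes 0 and 1.

It remains to prove accuracy. Step 3 determines $t^{1-m}R(t)$ within $C_m\zeta$ for $t\ge2\zeta$. For smaller $t$ this number lies in $[0,2\zeta]$. Together with the moments, this determines $\langle k,r\rangle$ within $C_m\zeta$ for every generator $k$.

The true rule is consistent with the answers, so Step 4 can be carried out. The algorithm is deterministic and would produce the same estimates for $(\hat r,\hat\epsilon)$. Hence $|\langle u,r-\hat r\rangle|\le C_m\zeta$ on $\mathcal K$. The function $q-\hat q$ equals $\langle u,\hat r-r\rangle$ plus a constant, so it varies by at most $C_m\zeta$ on $\mathcal K$.

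Let $w$ and $\hat w$ minimize the functional $\sigma$ of Step 2 under the two rules. Then $|\sigma(w)-\sigma(\hat w)|\le2\eta$. By (7) and $\lambda\ge1/2$, we have $q(\hat w)\ge-4\eta$, while $\hat q(\hat w)=0$. Symmetrically, $\hat q(w)\ge-4\eta$ and $q(w)=0$. Thus $q-\hat q$ is at least $-4\eta$ at one point and at most $4\eta$ at another. It follows that $|q-\hat q|\le C_m\zeta$ on $\mathcal K$.

By Proposition 2, the margins differ by at most $4C_m\zeta/\epsilon_0^2$. This equals $\gamma$ when $c_m=1/(4C_m)$ in Step 1. $\square$

For $\epsilon_0\le\epsilon_m$, large $M$ and small $\gamma$, Theorem 1 with $\epsilon=\epsilon_0$ shows that Algorithm 1 is optimal up to a factor depending only on $m$.

## 5. Case Study: Four Variants of the Rule

We change the setting in four ways to see which features produce the exponent $1/(2m)$. In the first three cases $M=\infty$.

- **Case (i).** The level is $\epsilon=0$, so the rule is expected utility maximization.
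- **Case (ii).** Condition (A3) uses the $\mathcal L_1$ norm, with a sufficiently small fixed radius. This is the Kantorovich distance used in preference robust optimization (Liu et al. 2021).
- **Case (iii).** Condition (A3) uses the uniform norm, with a sufficiently small fixed radius. This gives pointwise bounds of the kind used by Hu and Mehrotra (2015).
- **Case (iv).** The norm is $\mathcal L_2$, $0<\epsilon<1$ and $1<M<\infty$, but accuracy is required for all lotteries, admissible or not.

Case (i) is the classical entropy bound and is included for comparison.

**Proposition 3.** *In each case there is $c>0$ such that, for all small $\gamma$, a procedure that is $\gamma$-accurate for every $r\in\mathcal K$ needs at least $c\gamma^{-1/m}$ yes/no questions.*

*Proof:* By the counting argument of Theorem 1, it suffices to find $2^{n/8}$ rules whose margins are pairwise separated by $cn^{-m}$.

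(i) Take $s=1/4$ in (3). The functions $r_\omega$ are separated by $ch^m$ in the uniform norm.

(ii) Choose $s$ so that $\|\psi\|_1=\epsilon$. Repeat the proof of Lemma 3.1 with the density $-\operatorname{sign}f$. The separation is at least $\|f\|_1-\epsilon=\|g_\omega-g_{\omega'}\|_1\ge ch^m$.

(iii) Take $s=1/4$. Fix a smooth $\psi_1$ with values in $[0,1]$, supported in $(1/4,1)$ and equal to 1 on $[1/2,3/4]$. For small $\epsilon$, (2) gives $r_\omega+\epsilon\psi_1\in\mathcal K$. Hence $\max_{u\in\mathfrak U}u(x)=r_\omega(x)+\epsilon$ on $[1/2,3/4]$, and the separation of case (i) applies.

(iv) Let $M'=M/(1-\epsilon)$. Fix a smooth nondecreasing $S$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. Put

$$u_0(x):=\sqrt x\,\Big[1+(M'-1)\,S\big(L^{-1}\log(1/x)\big)\Big].$$

For $1\le j\le m$ and $L\ge1$, the $j$th derivative of the bracket has modulus at most $Cx^{-j}/L$. So for a large fixed $L$ we have $(-1)^{i-1}u_0^{(i)}\ge1/8$ for $1\le i\le m$, and $\|u_0-\sqrt x\|\le\epsilon/2$.

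Place the bumps of (3) in $T=[e^{-2L}/2,e^{-2L}]$, with $h=|T|/n$, and take the references $\sqrt x+g_\omega/M'$. For large $n$, the function $u_0+g_\omega$ satisfies (A1)–(A4), with equality in (A4) on $T$. Hence $\max_{u\in\mathfrak U}u(x)=M'\sqrt x+g_\omega(x)$ on $T$, which gives the separation. $\square$

## 6. Conclusions

For uniform weight, a small positive level bound $\epsilon_0$ and a large envelope constant, an $m$th order RSD rule can be elicited on admissible lotteries with $\Theta\big((\epsilon_0^2\gamma)^{-1/(2m)}\big)$ comparisons as $\gamma\to0$, and with no fewer. In its dependence on $\gamma$, this is the square root of the lower bound for deterministic pointwise assessment of the reference. The saving arises because the $\mathcal L_2$ constraint depends on the reference only through inner products with risk-averse utilities. It is absent for a single utility function and for small $\mathcal L_1$ and uniform balls.

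These results count questions. Algorithm 1 uses finely tuned probabilities and relies on exact answers near indifference, and we have not bounded the computation in its last step. The optimal number of questions under response errors, or with standard gambles alone, remains open.
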